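# A Short Proof of Minimum-Time Transmission for Wireless Energy Harvesting Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node powered by harvested energy must adapt its rate to the arrivals of both energy and data. Gregori and Payaró gave an offline algorithm that minimizes the transmission completion time under a finite battery, finitely many packet arrivals, and a staircase Quality of Service (QoS) constraint. We give a short proof of its optimality for every convex, strictly increasing power-rate function that vanishes at zero. The proof is one exchange argument: any feasible schedule can be made to begin with the algorithm's first epoch without finishing later. We treat the algorithm as its authors describe it in words, and show that an abbreviated finishing test in their pseudocode is insufficient. Their secondary preference for the least energy among equally fast schedules is met when the output causes no battery overflow, and can fail otherwise.

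## I. Introduction

A wireless node saves energy by transmitting slowly. If it harvests energy into a finite battery, however, slow transmission may leave no room for the next harvest, and it may also violate QoS requirements such as deadlines. In the *offline* problem, all arrivals are known in advance and the rate is chosen to deliver the data as early as possible.

Zafer and Modiano [2] used cumulative curves to minimize energy under QoS constraints, without harvesting. Yang and Ulukus [3] minimized the completion time with data and energy arrivals and an infinite battery. Tutuncuoglu and Yener [4] allowed a finite battery, with all data present at the start. Gregori and Payaró [1] combined a finite battery, data arrivals and QoS constraints. Later, Chen et al. [5] derived a related algorithm for energy minimization from the optimality conditions of a convex program; see [6] for a survey.

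To the best of our knowledge, the only proof of [1, Theorem 1] in its generality is the original one. It uses nine lemmas, mostly necessary conditions for optimality, three of which are proved by reference to other papers. It then checks these conditions in each of three operating modes, comparing the rates of consecutive epochs.

Our proof considers one epoch and needs only Jensen's inequality and the intermediate value theorem. The closest earlier argument is that of [4, Theorem 1], where a competing schedule must cross the constant-power line and is improved by straightening it up to the crossing. We borrow that idea and the scan of rate intervals from [4], the mapping of energy constraints to the data domain from [1], and the use of a lower bound on the completion time from [3], [4].

With data arrivals, overflows may be unavoidable, and a competitor need not cross the line. The step added here is that, in this case, the line reaches an instant at which it has sent more data *and* has a full battery. The node can then wait for the competitor and copy it. This removes the need to characterize overflows, rate changes or simultaneous events, and the need to know beforehand that an optimum exists. The contributions are:

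- Proving by this exchange that the algorithm minimizes the completion time and that its infeasibility verdicts are correct.
- Showing that its finishing test must check feasibility in full, as the text of [1] prescribes, since the shortcut in the pseudocode can accept an infeasible curve.
- Showing that the preference for lower energy, which [1] states next to its optimization problem, is met if the output has no overflow but not in general.

Section II formulates the problem. Section III states the two lemmas, and Section IV gives the algorithm and the theorem. Section V treats the last two contributions, and Section VI concludes.

## II. Problem Formulation

Finitely many data packets, with $S>0$ bits in total, and finitely many energy packets arrive at known times. Transmitting at rate $r\ge0$ takes power $g(r)$, where $g$ is convex and strictly increasing. As is implicit in [1], idling is free, i.e., $g(0)=0$. We write $\{x\}^+=\max\{x,0\}$.

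**Definition 1 (Accumulated Data and Energy).** $D_A(t)$ and $E_A(t)$ are the amounts of data and energy that arrive in $[0,t)$. The initial battery $E_0$ counts as an arrival at time $0$.

**Definition 2 (Minimum Data Departure).** $D_{QoS}(t)\in[0,S]$ is the number of bits due by time $t$. It is a nondecreasing, right-continuous staircase with finitely many steps and $D_{QoS}(0)=0$. An *event* is a positive time at which a packet arrives or $D_{QoS}$ jumps.

**Definition 3 (Data Departure Curve).** A data departure curve is a nondecreasing, absolutely continuous function $D$ with $D(0)=0$ that reaches $S$ and then stays constant. Its *completion time* $T$ is the first time at which it equals $S$. Its energy expenditure is $E(t)=\int_0^t g(D'(s))\,ds$.

**Definition 4 (Battery).** The battery has capacity $C$. Its level starts at $B(0)=E_0\le C$ and decreases at rate $g(D'(t))$. When energy $E_j$ arrives at time $e_j>0$, the level becomes $B(e_j)=\min\{C,B(e_j^-)+E_j\}$. Any excess is lost, which is called an *overflow*.

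The problem, numbered (2) in [1], is

$$
\min_D\ T\qquad\text{s.t.}\qquad B(t)\ge0,\quad D_{QoS}(t)\le D(t)\le D_A(t)\quad\text{for all }t\ge0. \tag{1}
$$

A curve that satisfies the constraints is *feasible*. Feasible curves may cause overflows.

## III. Properties of the First Epoch

An *epoch* is an interval of transmission at constant rate. We call the line $t\mapsto rt$, with $r\ge0$, a *ray*.

### A. Constraints in the data domain

Jensen's inequality gives $E(t)\ge t\,g(D(t)/t)$. Hence, for $t>0$,

$$
B(t^-)\le E_A(t)-t\,g\big(D(t)/t\big), \tag{2}
$$

with equality if $D$ is a ray on $[0,t]$ with no overflow before $t$. Following [1], define

$$
\begin{aligned}
D_{max}(t)&=\min\Big\{D_A(t),\ t\,g^{-1}\big(E_A(t)/t\big)\Big\},\\
D_{min}(t)&=\min\Big\{S,\ \max\big\{D_{QoS}(t),\ t\,g^{-1}\big(\{E_A(t^+)-C\}^+/t\big)\big\}\Big\},
\end{aligned}
$$

and let $\hat T=\inf\{t>0: D_{max}(t)=S\}$. By (2), every feasible curve satisfies

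$$
D(t)\le D_{max}(t)\ \text{ for all }t>0,\qquad T\ge\hat T. \tag{3}
$$

A feasible curve need not stay above $D_{min}$. Since $g^{-1}$ is concave and vanishes at $0$, $D_{max}$ is nondecreasing, so it equals $S$ after $\hat T$.

**Definition 5 (Corners).** The *upper corners* are the points $(z,D_{max}(z))$, where $z$ is an event before $\hat T$ or $z=\hat T\in(0,\infty)$. The *lower corners* are the points $(z,D_{min}(z))$, where $z$ is an event. A ray *clears* an upper corner if it passes through or below it, and a lower corner if it passes through or above it. Otherwise it *misses* the corner.

Since $D_{max}$ is continuous away from events, every corner of height less than $S$ lies at an event.

**Lemma 1.** *Suppose that the ray of rate $r$ clears all corners before time $t>0$ and that $D_{QoS}(t)\le rt\le D_{max}(t)$. Then it satisfies the constraints on $[0,t]$ and has no overflow before $t$. If also $D_{QoS}(t)<rt\le D_{min}(t)$, its battery is full at $t$.*

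*Proof.* The inequality $rs\le D_{max}(s)$ says that $rs\le D_A(s)$ and $s\,g(r)\le E_A(s)$. It holds at $s=t$ and at every earlier event; for events after $\hat T$, use $rs\le rt\le S$. Since $D_A$ and $E_A$ are left-continuous and constant between events, it holds on all of $(0,t]$.

At an event $z<t$ we have $rz<S$, so clearing the lower corner gives $rz\ge D_{QoS}(z)$ and $E_A(z^+)-z\,g(r)\le C$. Thus the QoS constraint holds, no overflow occurs before $t$, and $B(s^-)=E_A(s)-s\,g(r)\ge0$.

Finally, $D_{QoS}(t)<rt\le D_{min}(t)$ forces $0<t\,g(r)\le E_A(t^+)-C$, so $B(t)=C$. ∎

### B. Maximum and minimum rates

Assume $0<\hat T<\infty$. List the corners by time, with the upper one first when two are simultaneous. Take the longest initial part of the list that a single ray can clear. The rates that clear it form an interval $[R_{min},R_{max}]$. The next corner in the list, if there is one, is the *blocking corner*. Every rate in the interval misses it.

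The list begins with an upper corner, so $R_{max}$ is finite and its ray passes through an upper corner of the initial part. Let $z_{max}$ be the time of the last such corner. If the blocking corner is upper, then $R_{min}>0$, and its ray passes through a lower corner of the initial part, at a time $z_{min}$. Set

$$
(r,\ell)=\begin{cases}(R_{min},z_{min})&\text{if there is an upper blocking corner,}\\ (R_{max},z_{max})&\text{otherwise.}\end{cases} \tag{4}
$$

In both cases $\ell\le\hat T$. The next lemma shows that nothing is lost by starting with this epoch.

**Lemma 2.** *For every feasible curve $D$ there is a feasible curve $\tilde D$ that finishes no later and satisfies $\tilde D(s)=rs$ on $[0,\ell]$.*

*Proof.* See Appendix A. ∎

## IV. Optimal Data Departure Curve Construction

Say that a ray *finishes* if it has positive rate and clears all corners, i.e., it stays between the two bounds until it reaches $S$. An iteration of the algorithm of [1, Sec. IV] has three blocks.

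1. *checkSolution.* If $D_{QoS}(z)>D_{max}(z)$ at some event, or if $\hat T=\infty$, stop and report infeasibility. If $\hat T=0$, stop and report that the infimum in (1) is not attained.
2. *checkFinish.* If the ray through $(\hat T,S)$ finishes, use it as the last epoch and stop.
3. *getEpoch.* If some other ray finishes (mode *minT*), transmit at rate $R_{max}$ until $z_{max}$. If none does (mode *minEnergy*), take the infimum of the rates whose first missed corner is upper. Follow that ray up to the first corner it passes through.

The origin is then moved to the end of the epoch. The remaining data, the current battery level and the later events form a *residual instance* of (1), on which the next iteration runs.

The first block contains the test of [1, Lemma 4]. We have added tests for degenerate instances, which by the theorem below never apply when an optimum exists. The case $\hat T=0$ cannot occur if $g(r)/r\to\infty$.

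**Theorem 1.** *Under the assumptions of Section II, with $n$ events, the algorithm above stops within $n+1$ iterations. If (1) has an optimal curve, the algorithm returns one. Otherwise, it correctly reports that (1) is infeasible or that its infimum is not attained.*

*Proof.* See Appendix B. ∎

## V. Results on the Finishing Test and on Ties

This section is not needed for Theorem 1. It explains two points in the reading of [1].

### A. The finishing test

The text of [1] requires the last epoch to be feasible, and block 2 tests this. Its pseudocode [1, Function 1] abbreviates the test to $R_{min}\le S/\hat T\le R_{max}$, which overlooks the blocking corner.

For example, let $g(r)=r^2$ and $E_0=C=9$, with no later energy. One bit arrives at time $0$ and nine bits at time $1$. Half a bit is due by time $1$, and three bits in total by time $2$. Then $[R_{min},R_{max}]=[1/2,1]$ contains $S/\hat T=9/10$, but this rate sends only $1.8$ bits by time $2$. With the full test, the algorithm returns the rates $1$, $2$ and $4/7$.

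### B. Ties in energy

Just before stating its optimization problem, [1] expresses a preference for the lower energy among curves with equal completion times. The algorithm meets this preference in the following case.

**Proposition 1.** *Suppose that the returned curve has no overflow before its completion time $T$. Then every optimal curve spends exactly $E_A(T)$. If, in addition, $g$ is strictly convex, the optimal curve is unique.*

*Proof.* See Appendix C. ∎

With overflows, the preference can fail. Let $g(r)=r^2$, $E_0=C=9$ and $D_{QoS}=0$. Energy packets of sizes $4$ and $9$ arrive at times $1$ and $2$. Three bits arrive at time $0$ and three more at time $2$. The algorithm uses the rates $2,1,3$ on consecutive unit intervals and spends $14$. The rates $3/2,3/2,3$ are also feasible and also finish at time $3$, but spend $13.5$. Hence Theorem 1 cannot be extended to include this preference.

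## VI. Conclusion

The minimum-time property of the algorithm of Gregori and Payaró follows from one comparison. Against any feasible curve, the selected ray either finishes first or, at or after the end of its epoch, reaches an instant with at least as much data sent and at least as much energy stored. Each epoch therefore preserves both feasibility and the best completion time.

## Appendix A

### Proof of Lemma 2

Let $T$ be the completion time of $D$. By (3), $\ell\le\hat T\le T$.

*Part 1 (Two instants).* We find $u,v\in[\ell,T]$ such that the ray clears all corners before $\max\{u,v\}$, $D(u)\le ru$, and

$$
D(v)\ge rv\qquad\text{or}\qquad rv\le\min\{D_{min}(v),D_{max}(v)\}. \tag{5}
$$

If there is an upper blocking corner, let $u\le\hat T$ be its time and let $v=\ell<u$. Then $D(u)\le D_{max}(u)<ru$ and $rv=D_{min}(v)$. Also $rv\le D_{max}(v)$, because the ray clears the upper corner at $v$.

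Otherwise, let $u=\ell$, so that $D(u)\le D_{max}(u)=ru$. There are three possibilities.

- There is a lower blocking corner at a time $v\le T$. Then $rv<D_{min}(v)\le S$. Either the ray clears an upper corner at $v$, or $v>\hat T$ and $D_{max}(v)=S$. So (5) holds.
- There is no such corner and $rT\le S$. Then $v=T$ satisfies (5).
- There is no such corner and $rT>S$. Later corners are lower corners of height at most $S$, so the ray clears all corners. Clearing the one at $\hat T$ gives $D_{max}(S/r)=S$. By Lemma 1, the ray stopped at $S/r<T$ is feasible. It serves as $\tilde D$, and we are done.

*Part 2 (Comparison).* We find $t\in[\ell,T]$ such that the ray satisfies the constraints on $[0,t]$, $rt\ge D(t)$, and the ray's battery level at $t$ is at least that of $D$.

If $D(v)\ge rv$, the intermediate value theorem gives $t$ between $u$ and $v$ with $D(t)=rt$. Since $D$ is feasible, (3) shows that Lemma 1 applies at $t$. The ray therefore attains equality in (2). Its battery level is thus at least that of $D$ at $t^-$, and hence at $t$.

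If $D(v)<rv$, take $t=v$. Then $D_{QoS}(t)\le D(t)<rt$. By (5), both parts of Lemma 1 apply, so the ray's battery is full at $t$.

*Part 3 (Exchange).* Define

$$
\tilde D(s)=\begin{cases}rs,&s\le t,\\ \max\{rt,D(s)\},&s\ge t.\end{cases}
$$

After $t$, this curve idles until $D$ catches up and then copies $D$. It has at least as much stored energy as $D$ at time $t$ and never uses more power afterwards, so its battery level stays nonnegative. For $s\ge t$ we have $D(s)\le\tilde D(s)\le D_A(s)$, because $rt\le D_A(t)$. Hence $\tilde D$ is feasible and finishes by $T$. ∎

## Appendix B

### A. The epoch selected by the algorithm

We check that blocks 2 and 3 select the epoch (4), possibly cut short at an earlier event.

Suppose there is no blocking corner. The finishing rates are the positive rates in $[R_{min},R_{max}]$, and the corner at $\hat T$ gives $R_{max}\le S/\hat T$. So both *checkFinish* and *minT* select $(R_{max},z_{max})$. If $R_{max}=0$, then *minEnergy* applies and selects the rate $0$.

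Suppose there is a blocking corner, so that *minEnergy* applies. The rates whose first missed corner is upper form $(R_{max},\infty)$ if the blocking corner is lower, and $[R_{min},\infty)$ if it is upper. Their infimum is the rate in (4).

In mode *minEnergy*, the first corner on the selected ray lies at $\ell$ or at an earlier event.

### B. Proof of the algorithm optimality

Consider an iteration that passes block 1. We have $D_{QoS}(\ell)\le r\ell\le D_{max}(\ell)$. Indeed, in the first case of (4), the ray clears both corners at $\ell$. In the second, $r\ell=D_{max}(\ell)$, which either equals $S$ or was tested in block 1. By Lemma 1, the epoch satisfies the constraints.

Thus the epoch, followed by any feasible curve of the residual instance, is feasible. By Lemma 2, every feasible curve can be replaced by one of this form that finishes no later. Passing to the residual instance therefore preserves feasibility, the infimum of the completion time (measured from the original origin), and whether that infimum is attained.

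An epoch that leaves data unsent ends at an event, so there are at most $n+1$ iterations. It remains to check the last one.

- If it reports infeasibility, it is correct by (3).
- If $\hat T=0$, Lemma 1 shows that every sufficiently steep ray, stopped at height $S$, is feasible. The remaining time has infimum $0$, which is not attained because $S>0$.
- If it sends all remaining data, it finishes at $\hat T$, which is optimal by (3).

This proves Theorem 1. ∎

## Appendix C

### Proof of Proposition 1

Let $D$ be optimal. We use induction on the number of epochs of the returned curve.

If there is one epoch, then $T=\hat T$ and $D_{max}(T)=S$. Just before $T$ we have $D_A=S$ and $D_{max}<S$, so left continuity gives $T\,g(S/T)=E_A(T)$. Hence equality holds throughout $E_A(T)\ge E(T)\ge T\,g(S/T)$. For strictly convex $g$, this forces $D$ to be linear on $[0,T]$.

If there are more epochs, take $t$ and $\tilde D$ from Appendix A. The third possibility in Part 1 cannot occur, because $D$ is optimal. The curve $\tilde D$ is optimal and begins with the first epoch, which loses no energy. By induction it spends $E_A(T)$, so it has no overflow before $T$ and ends with an empty battery.

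If $D(t)<rt$, then $D$ would spend strictly more than $\tilde D$ after $t$ while starting with no more energy, which is impossible. So $D(t)=rt$, and the two curves agree after $t$. Jensen's inequality on $[0,t]$ now gives $E(T)\ge E_A(T)$, and equality must hold. For strictly convex $g$, this forces $D=\tilde D$, which by induction is the returned curve. ∎

## References

[1] M. Gregori and M. Payaró, "Energy-efficient transmission for wireless energy harvesting nodes," arXiv:1212.1115, 2012.

[2] M. A. Zafer and E. Modiano, "A calculus approach to energy-efficient data transmission with quality-of-service constraints," *IEEE/ACM Trans. Netw.*, vol. 17, no. 3, pp. 898–911, 2009.

[3] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," arXiv:1010.1295, 2010.

[4] K. Tutuncuoglu and A. Yener, "Optimum transmission policies for battery limited energy harvesting nodes," arXiv:1010.6280, 2010.

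[5] X. Chen, W. Ni, X. Wang, and Y. Sun, "Optimal quality-of-service scheduling for energy-harvesting powered wireless communications," *IEEE Trans. Wireless Commun.*, vol. 15, no. 5, pp. 3269–3280, 2016.

[6] S. Hu, X. Chen, W. Ni, X. Wang, and E. Hossain, "Modeling and analysis of energy harvesting and smart grid-powered wireless communication networks: A contemporary survey," arXiv:1912.13203.
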